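# Worst-Case Strength of Aggregated-Flow Inequalities for a Service Center Location Polytope with Decision-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo derived valid and facet-defining inequalities for a capacitated location polytope in which demand follows the maximum attraction principle. In each of them, the flow variables enter only through the total flow between a set of customers and a set of locations. We determine, up to logarithmic factors, how strong such inequalities and their higher-rank generalizations can be. The gap of a relaxation is the factor by which its flows must be divided, with the location variables fixed, to bring its points into the polytope. With $n$ locations, all valid inequalities whose matrix of flow coefficients has rank at most $r\le n$ together leave a worst-case gap of $\Omega(\sqrt{n/(r\log n)})$. This happens already with equal capacities and two positive demand values. Conversely, on every instance, those with 0–1 flow coefficients achieve a gap of $O((\sqrt{n/r}+\log^3 n)\log n)$, provided that all location variables may appear in them.

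## 1. Introduction

This paper concerns the polytope $P=\operatorname{conv}(\chi)$ of Luo [1], where $\chi$ is the set of points $(x,y)\in\mathbb R_+^{m\times n}\times\{0,1\}^n$ satisfying

$$
\sum_{i=1}^m x_{ij}\le c_jy_j\quad(j\in[n]),\qquad \sum_{j=1}^n x_{ij}\le\max_{k\in[n]}d_{ik}y_k\quad(i\in[m]).
$$

We assume $n\ge2$, $c_j>0$ and $d_{ik}\ge0$. The lifted set $\chi^L$ of [1] replaces the maximum by $\sum_k d_{ik}q_{ik}$, where $0\le q_{ik}\le y_k$ and $\sum_kq_{ik}\le1$. Its projection onto $(x,y)$ is $\chi$.

### 1.1. Motivation and background

The variable $y_j$ indicates whether a service center is opened at location $j$, and $x_{ij}$ is the demand of customer $i$ served there. The most attractive open center determines a customer's demand, but any open center can serve it [1, 2].

Call a pair $(i,j)$ a *cell*, and write $x(G)=\sum_{(i,j)\in G}x_{ij}$. The facet-extension theorem of [1] concerns inequalities of the form

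$$
x(I\times J)+\sum_{j\in J}\alpha_jy_j+\sum_{i\in I}\sum_{j\in J}\beta_{ij}q_{ij}\le\gamma. \tag{1}
$$

The three families constructed in [1] all have this form, and that paper suggests that more families can be found in the same way. We ask how close all such families together can come to $P$.

We allow a much larger class. The *flow rank* of an inequality

$$
\langle W,x\rangle+\langle\alpha,y\rangle+\langle\beta,q\rangle\le\gamma \tag{2}
$$

is the rank of the real $m\times n$ matrix $W$. The inequalities (1) and the linear constraints of $\chi^L$ have flow rank at most one. Any inequality in $y$, $q$ and the aggregated flows $\sum_{i\in I}x_{ij}$ of $r$ customer groups $I$ has flow rank at most $r$.

For a relaxation $R\supseteq P$, define

$$
\operatorname{gap}(R)=\inf\{\rho\ge1:\ (x/\rho,y)\in P\text{ for all }(x,y)\in R\}.
$$

This is the factor by which $R$ can overstate the demand that a fractional location vector is able to serve.

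We show that the valid inequalities of flow rank at most $r$ have worst-case gap $\sqrt{n/r}$, up to logarithmic factors (Theorems 1 and 2). The inequalities (1) themselves have unbounded gap. Allowing them to contain $y_j$ for $j\notin J$ reduces the gap to $O(\sqrt n\log n)$, and no family of flow rank one can improve the exponent $1/2$. With fixed demand, by contrast, flow rank one gives a constant gap.

### 1.2. Literature review

The closest work is [1], whose facets are related to the flow cover inequalities of Padberg, Van Roy and Wolsey [3] and of Aardal, Pochet and Wolsey [4]. We know of no earlier bound on the worst-case strength of the inequalities in [1].

Comparing classes of inequalities by their worst-case strength goes back to Goemans [5]. Dey, Molinaro and Wang [6] study sparse cuts, and Bodur et al. [7] study cuts derived from a few aggregated constraints. Flow rank restricts neither the support of a cut nor its derivation. For fixed demand that must be served in full, Kolliopoulos and Moysoglou [8] show that generalized flow covers leave an unbounded cost ratio, a different measure from ours. As in their proof, we verify each inequality by means of a convex combination of feasible points chosen for that inequality.

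Averaging flows over random demands also arises in auction theory. Gopalan, Nisan and Roughgarden [9] give complexity-theoretic obstacles to exact descriptions there. Our lower bound is unconditional and concerns approximation.

We use several standard tools: counting sign patterns of low-rank matrices [10, 11], independent rounding [12], the factor-two bound for greedy flows, and centered interval trees.

## 2. Low-rank relaxations of $\operatorname{conv}(\chi)$

Let $\mathcal R_r$ be the projection onto $(x,y)$ of the set of points satisfying every inequality of flow rank at most $r$ that is valid for $\chi^L$.

An *$r$-block pattern* is a union of at most $r$ rectangles $I\times J$ with pairwise disjoint column sets $J$. Let $\mathcal B_r$ be the set of points in $\mathbb R_+^{m\times n}\times[0,1]^n$ that satisfy every valid inequality $x(H)\le\gamma+\langle\alpha,y\rangle$ in which $H$ is an $r$-block pattern. Then

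$$
P\subseteq\mathcal R_r\subseteq\mathcal B_r .
$$

Our lower bound is for $\mathcal R_r$ and our upper bound is for $\mathcal B_r$. We will use the fact that a point of $P$ stays in $P$ when $x$ is decreased within $\mathbb R_+^{m\times n}$ or $y$ is increased within $[0,1]^n$.

The first proposition explains why all location variables must be allowed.

**Proposition 1.** *For $m=1$ and $n=2$, the linear relaxation of $\chi^L$ together with all valid inequalities of the form (1) can have arbitrarily large gap.*

*Proof.* Take $M\ge2$, $c=(M,1)$ and $d=(M,1/M)$. Consider $x=(0,1)$, $y=(1/M,1)$ and $q=(1/M,0)$. This point satisfies the linear relaxation.

The points $((1,0),y,q)$ and $((0,0),y,q)$ lie in $\operatorname{conv}(\chi^L)$: open location 2 always and location 1 with probability $1/M$. They verify (1) except when $I=\{1\}$ and $J=\{2\}$. That case is verified by $((0,1),(1,1),(1,0))\in\chi^L$.

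The inequality $x_{12}\le y_1+1/M$ is valid for $P$, so the gap is at least $M/2$. ∎

The second proposition is a standard consequence of independent rounding. We include it for comparison.

**Proposition 2.** *Replace the demand of each customer $i$ by a constant $d_i>0$. The linear relaxation with the added inequalities $x_{ij}\le d_iy_j$ has gap at most $e/(e-1)$ with respect to the resulting polytope.*

*Proof.* Form a set $O$ by opening each $j$ independently with probability $y_j$. Reserve $x_{ij}/y_j$ of the capacity of each open $j$ for customer $i$. The flows available to $i$ form a polymatroid with rank function $\min\{d_i,\sum_{j\in J\cap O}x_{ij}/y_j\}$. Its expectation is at least

$$
d_i\Big(1-\prod_{j\in J}(1-x_{ij}/d_i)\Big)\ge(1-1/e)\sum_{j\in J}x_{ij}.
$$

The claim follows because rank functions add under Minkowski sums of polymatroids. ∎

The idea of the lower bound is as follows. With decision-dependent demand, different location vectors let a rectangle $I\times J$ carry flow proportional to $|I|$, to $|J|$, and to $|I||J|$. These three amounts together account for the cells that a sparse random set $G$ has in any rectangle. However, the third amount is spread over all cells, and little of it can be placed on $G$.

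For the upper bound, we bound $x(G)$ by a nearly tight valid inequality and then split that inequality into inequalities on block patterns.

### 2.1. Technical lemmas for bounding the gap

The first lemma is the only one needed for the lower bound.

**Lemma 1.** *Let $N\ge14$, $r\ge1$, $\lambda=5r\ln N\le N$ and $p=\sqrt{\lambda/N}$. There is a set $G\subseteq[N]^2$ with $|G|\ge pN^2/2$ such that every real $N\times N$ matrix $W$ of rank at most $r$ satisfies*

$$
\sum_{(i,j)\in G}W^+_{ij}\le2p\sum_{i,j}W^+_{ij}+\lambda\sum_i\max_jW^+_{ij}+\lambda\sum_j\max_iW^+_{ij}, \tag{3}
$$

*where $W^+_{ij}=\max\{W_{ij},0\}$.*

*Proof.* A *level set* is a set $E=\{(i,j):W_{ij}>s\}$ with $s>0$ and $\operatorname{rank}W\le r$. Let $t(E)$ be the number of rows plus the number of columns that $E$ meets. We first count the level sets with $t(E)=t\ge2$.

There are at most $(2N)^t$ choices of rows and columns. After increasing $s$ slightly and rescaling, we may assume that $s=1$ and that no entry equals 1. Write the chosen submatrix as a product of two matrices with $rt$ entries in total. Then $E$ is determined by the strict signs of at most $N^2$ quadratic polynomials in $rt$ variables.

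Warren's theorem [10] states that $M\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables have at most $(4eDM/\ell)^\ell$ strict sign patterns. For $M<\ell$ there are at most $2^\ell$. Hence there are at most $(2N)^t(8eN^2)^{rt}\le(16eN^3)^{rt}$ level sets with $t(E)=t$.

Put each cell in $G$ independently with probability $p$. Since $\mathbb E\,e^{|E\cap G|}\le e^{2p|E|}$, the inequality

$$
|E\cap G|\le2p|E|+\lambda\,t(E) \tag{4}
$$

fails with probability at most $e^{-\lambda t(E)}$. It therefore fails for some level set with probability at most $\sum_{t\ge2}(16e/N^2)^{rt}\le1/12$. By Chebyshev's inequality, $|G|<pN^2/2$ has probability at most $4/(pN^2)<1/2$.

Choose $G$ for which neither event occurs. Integrating (4) over $s>0$ gives (3). ∎

For the rest of this subsection, fix the data and a vector $y\in[0,1]^n$. Put $L=6+\log_2n$. For each *scale* $\theta\in\{1,\frac12,\frac14,\dots\}$, define

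$$
p_j(\theta)=\begin{cases}\min\{1,y_j/\theta\}&\text{if }\theta\le8ny_j,\\0&\text{otherwise.}\end{cases}
$$

The scales $\theta\le y_j$ contribute at most $2y_j$ to $\sum_\theta\theta p_j(\theta)$. At most $4+\log_2n$ other scales contribute, each by $y_j$. Thus the sum is at most $Ly_j$.

Define a random set $O$ of open locations as follows. Choose scale $\theta$ with probability $\theta/(2L)$. Then draw independent sets $S$ and $T$, each containing every $j$ independently with probability $p_j(\theta)$, and put $O=S\cup T$. With the remaining probability put $O=\emptyset$. Then $\Pr(j\in O)\le y_j$. For a set $G$ of cells, let

$$
\Phi(G)=\mathbb E\max\{z(G):(z,\mathbf 1_O)\in\chi\}.
$$

**Lemma 2.** *If $x\ge0$ and $x(G)\le\rho\,\Phi(G)$ for every $G$, then $(x/(2\rho),y)\in P$.*

*Proof.* The polytope $P_y=\{z:(z,y)\in P\}$ is down-closed in the nonnegative orthant. It therefore suffices to show that $\langle W,x\rangle\le2\rho\max_{z\in P_y}\langle W,z\rangle$ for every $W\ge0$.

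For each $O$, build a feasible flow $z^O$ by taking the cells in nonincreasing order of weight and raising each flow as far as possible. Let $G_s=\{(i,j):W_{ij}>s\}$. Once $G_s$ has been processed, each of its cells lies in a tight demand or capacity constraint. The right sides of these constraints sum to at most $2z^O(G_s)$. Hence $\Phi(G_s)\le2\,\mathbb E z^O(G_s)$.

Integrating over $s>0$ gives $\langle W,x\rangle\le2\rho\langle W,\mathbb Ez^O\rangle$. Finally, $\mathbb Ez^O\in P_y$ because $\Pr(j\in O)\le y_j$. ∎

A *layer* of customer $i$ is a pair $v=(i,\ell)$, with $\ell\in\mathbb Z$, for which $A_v=\{k:2^\ell\le d_{ik}<2^{\ell+1}\}$ is nonempty. Put $\delta_v=2^\ell$. Given $G$, a *triple* is a tuple $(k,v,j)$ with $v$ a layer of some customer $i$, $k\in A_v$ and $(i,j)\in G$. It represents demand attracted by $k$ and served at $j$.

A *packing* is a nonnegative function $f$ on the triples satisfying

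$$
f_{\cdot v\cdot}\le\delta_v,\quad f_{kv\cdot}\le\delta_vy_k,\quad f_{\cdot vj}\le\delta_vy_j,\quad f_{k\cdot j}\le c_jy_k,\quad f_{\cdot\cdot j}\le c_jy_j. \tag{5}
$$

A dot denotes summation over that index, and $|f|$ denotes the total mass.

**Lemma 3.** *Every packing satisfies $|f|\le128L\,\Phi(G)$.*

*Proof.* **Step 1: modifying the packing.** Let $\mu_v(t)$ be the mass of the triples $(k,v,j)$ with $\max\{y_k,y_j\}\le t$. Since $\mu_v$ is nondecreasing, there is a largest $t_v\in[0,1]$ with $\mu_v(t_v)\ge\delta_vt_v$. Maximality and $\mu_v\le\delta_v$ give

$$
\mu_v(t_v)=\delta_vt_v,\qquad \mu_v(t)\le\delta_vt\quad(t_v\le t\le1).
$$

Call a triple *low* if $\max\{y_k,y_j\}\le t_v$, and *high* otherwise. The low triples of a layer form a product set in $k$ and $j$. When $t_v>0$, replace their masses by

$$
f^{\rm low}_{kv\cdot}\,f^{\rm low}_{\cdot vj}/(\delta_vt_v),
$$

where $f^{\rm low}$ is the restriction of $f$ to the low triples. This preserves every sum in (5) except possibly the fourth.

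Next delete the low triples with $\min\{y_k,y_j\}<t_v/(4n)$. By the second and third constraints, this removes at most $\delta_vt_v/2$ from layer $v$. The resulting function $f'$ has $|f'|\ge|f|/2$ and equals $f$ on the high triples.

**Step 2: assigning scales.** Each triple with $f'_{kvj}>0$ has $y_k,y_j>0$. Assign it the scale $\theta\in[\eta,2\eta)$, where

$$
\eta=\begin{cases}t_v&\text{for a low triple},\\ \min\{\max\{y_k,y_j\},\ n\min\{y_k,y_j\}\}&\text{for a high triple}.\end{cases}
$$

Fix $\theta$, write $p_j=p_j(\theta)$, and let $f^\theta$ be the restriction of $f'$ to scale $\theta$. Every triple of this scale has $\theta\le8n\min\{y_k,y_j\}$, so $\theta p_k=\min\{\theta,y_k\}$ and $\theta p_j=\min\{\theta,y_j\}$. We claim that

$$
f^\theta_{\cdot v\cdot}\le3\delta_v\theta,\quad f^\theta_{kv\cdot}\le3\delta_v\theta p_k,\quad f^\theta_{\cdot vj}\le3\delta_v\theta p_j,\quad f^\theta_{\cdot\cdot j}\le c_j\theta p_j. \tag{6}
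$$

A triple of scale $\theta$ has either $\max\{t_v,y_k,y_j\}\le\theta$ or $\min\{y_k,y_j\}\le\theta/n$. If layer $v$ has triples of the first kind, their mass is at most $\mu_v(\theta)\le\delta_v\theta$. Those of the second kind have mass at most $2\delta_v\theta$ by (5). This proves the first bound. Together with (5), it gives the next two.

The last bound follows from (5) when $y_j\le\theta$. When $y_j>\theta$, every triple of scale $\theta$ served at $j$ is high and has $y_k\le\theta/n$. The fourth constraint for $f$ then bounds their mass by $c_j\theta$.

For the triples of scale $\theta$, put $\varphi_{kvj}=f^\theta_{kvj}/(\theta p_kp_j)$. A high triple has $\theta p_kp_j\ge\min\{y_k,y_j\}/2$, so $\varphi_{kvj}\le2f_{kvj}/\min\{y_k,y_j\}$. A low triple has $\theta p_kp_j\ge y_ky_j/(2t_v)$, so $\varphi_{kvj}\le2f_{\cdot vj}/y_j$. Applying (5) to both kinds gives

$$
\varphi_{kvj}\le2\delta_v,\qquad \varphi_{k\cdot j}\le4c_j. \tag{7}
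$$

**Step 3: routing.** Suppose that scale $\theta$ is drawn. Call a triple of this scale *active* if $k\in S$ and $j\in T$. Let $\delta_vX_v$ be the sum of $\varphi$ over the active triples of layer $v$. Let $c_jY_j$ be its sum over the active triples served at $j$.

Condition on $(k,v,j)$ being active, and separate the triples according to whether they share its first or last index. By (6) and (7),

$$
\mathbb EX_v\le\frac1{\delta_v}\Big(\varphi_{kvj}+\frac{f^\theta_{kv\cdot}}{\theta p_k}+\frac{f^\theta_{\cdot vj}}{\theta p_j}+\frac{f^\theta_{\cdot v\cdot}}{\theta}\Big)\le11,\qquad
\mathbb EY_j\le\frac1{c_j}\Big(\varphi_{k\cdot j}+\frac{f^\theta_{\cdot\cdot j}}{\theta p_j}\Big)\le5.
$$

For each active triple, send $\varphi_{kvj}/(2(X_v+Y_j))$ from its customer to $j$. This respects the capacities. Layer $v$ sends at most $\delta_v/2$, and only if $A_v$ meets $S$. For one customer $i$, these values $\delta_v$ are distinct powers of two, each at most $\max_{k\in S}d_{ik}$. The demand constraints therefore hold as well.

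By Jensen's inequality, the expected flow at scale $\theta$ is at least $|f^\theta|/(32\theta)$. Averaging over the scales gives $\Phi(G)\ge|f'|/(64L)\ge|f|/(128L)$. ∎

Put $y_0=1$ and $y(K)=\sum_{k\in K}y_k$. A *certificate* for $G$ consists of numbers $a_{ik}\ge0$ for $i\in[m]$ and $0\le k\le n$, numbers $b_{ij}\ge0$ for $(i,j)\in G$, and sets $K_j\subseteq[n]$. We require that, for all $(i,j)\in G$ and $k\in[n]$,

$$
j\in K_j,\quad\text{or}\quad k\in K_j,\quad\text{or}\quad d_{ik}\le a_{i0}+a_{ik}+b_{ij}.
$$

Its *cost* is

$$
\sum_{i=1}^m\sum_{k=0}^na_{ik}y_k+\sum_{(i,j)\in G}b_{ij}y_j+\sum_{j=1}^nc_j\,y(K_j). \tag{8}
$$

**Lemma 4.** *(a) For every certificate, the inequality bounding $x(G)$ by the affine function (8) is valid for $P$. (b) Every $G$ has a certificate whose cost at the fixed vector $y$ is at most $1024L\,\Phi(G)$.*

*Proof.* (a) Consider a point of $\chi$ with open set $O$. The last sum in (8) bounds the flow into the locations $j$ with $K_j\cap O\ne\emptyset$. Suppose that customer $i$ sends positive flow along $G$ to some other location $j$, and let $k\in O$ determine its demand. Then $j,k\notin K_j$, so its whole demand is at most $a_{i0}+a_{ik}y_k+b_{ij}y_j$. Summing over these customers proves validity.

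(b) Take a packing $f$ of maximum mass. Every triple occurs in a tight constraint of (5). Start with zero numbers and empty sets, and treat each tight constraint according to its type:

- For the first three types, add $2\delta_v$ to $a_{i0}$, $a_{ik}$ or $b_{ij}$, respectively, where $i$ is the customer of $v$.
- For the last two types, add $k$ or $j$, respectively, to $K_j$.

This gives a certificate, since $d_{ik}<2\delta_v$ for $k\in A_v$. The right sides of the tight constraints of each type sum to at most $|f|$. The cost is thus at most $8|f|$, and Lemma 3 applies. ∎

**Lemma 5.** *Let $1\le r\le n$ and $V>0$. If $G$ has a certificate of cost at most $V$, then $G$ can be covered by $r$-block patterns that have certificates of total cost $O((\sqrt{n/r}+\log^3n)V)$.*

*Proof.* **Step 1: normalization.** If $j\in K_j$ or $c_jy_j\le V/n$, cover column $j$ by a separate rectangle, certified by the single set $K_j=\{j\}$. This costs at most $2V$ in total. Remove these columns from $G$. Call $j$ a *neighbor* of $i$ if $(i,j)$ remains in $G$.

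For each $k\in[n]$, increase $a_{ik}$ by the sum of $b_{ij}$ over the neighbors $j$ of $i$ with $y_k\le y_j/n$. The first sum in (8) grows by at most the second sum, so each of the three sums is still at most $V$. Put $d'_{ik}=d_{ik}-a_{i0}-a_{ik}$. For a neighbor $j$ of $i$ and $k\notin K_j$, we now have $d'_{ik}\le b_{ij}$. If also $y_k\le y_j/n$, then $d'_{ik}\le0$.

Let $u$ and $w$ be neighbors of $i$ such that $u=w$ or $c_wy_u\ge nV$. We claim that

$$
k\in K_u\quad\text{or}\quad d'_{ik}\le b_{iw}\qquad\text{for every }k\in[n]. \tag{9}
$$

This is clear for $u=w$. Otherwise, suppose that both alternatives fail. Then $k\in K_w$, so $y_k\le V/c_w\le y_u/n$. Since $k\notin K_u$, we get $d'_{ik}\le0$, a contradiction.

**Step 2: clusters of locations.** Give each remaining column $j$ the nonempty interval

$$
\Omega_j=[\,V/(n^4c_j),\ ny_j\,].
$$

Let $\tau$ be a median of the left endpoints. The columns whose intervals contain $\tau$ form a *clique*. Recurse separately on the intervals entirely to the left and entirely to the right of $\tau$. The recursion has $O(\log n)$ levels, and intervals from different cliques of one level are disjoint.

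In a clique with point $\tau$, all columns have $c_j\ge V/(n^4\tau)$ and $y_j\ge\tau/n$. Split the clique into *clusters* as follows.

- The columns with $c_j\ge n^2V/\tau$ form one *wide* cluster. The other columns with $y_j\ge n^5\tau$ form a second. Any two columns $u,w$ of a wide cluster satisfy $c_wy_u\ge nV$.
- Among the rest, both $c_j$ and $y_j$ vary by a factor of at most $n^6$. Split them into $O(\log^2n)$ *narrow* clusters, in each of which both vary by a factor of at most 2.

Write $\Omega(Q)=\bigcup_{j\in Q}\Omega_j$. Every real number lies in $\Omega(Q)$ for only $O(\log n)$ wide clusters and $O(\log^3n)$ narrow clusters $Q$.

**Step 3: parts.** We cover $G$ by disjoint rectangles $I\times R$, called *parts*. A narrow cluster $Q$ gives the single *near* part $[m]\times Q$.

In a wide cluster $Q$, let $Q_s=\{j\in Q:2^s\le c_j<2^{s+1}\}$. Say that $Q_s$ is *far from* $u\in Q$ if $2^{s+1}\le c_u/n^2$. For each customer $i$ with a neighbor in $Q$, let $\pi(i)$ be such a neighbor of largest capacity. We use two kinds of parts.

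- The *near* part of $s$ has $R=Q_s$. Its customers are those $i$ that have a neighbor in $Q_s$ and for which $Q_s$ is not far from $\pi(i)$.
- The *far* part of $u$ has $I=\{i:\pi(i)=u\}$. Its column set $R$ is the union of the classes far from $u$.

Each customer belongs to $O(\log n)$ parts of a wide cluster. Each column belongs to at most one near part and at most $n$ parts in total. Within a near part, capacities differ by a factor of at most 2.

**Step 4: patterns.** Put $g=\lceil\sqrt{n/r}\,\rceil$. In a part $I\times R$, sort $R$ by nonincreasing $y_j$. Cut it into consecutive *groups* of $g$ columns, and collect these into *batches* of $r$ groups. The last group and the last batch may be smaller.

For $i\in I$, let $j_1,j_2,\dots$ be, in order, its first neighbors in those groups that contain a neighbor. Let $J_1$ consist of $j_1$ and the later columns of its group. For $t\ge2$, let $J_t$ be the whole group of $j_t$. Call the sets $\{i\}\times J_t$ *segments*. They cover $G\cap(I\times R)$.

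For each $u\in R$, the first segments with $j_1=u$ form one rectangle. For each batch, the segments with $t\ge2$ in that batch form one $r$-block pattern. These are our patterns, and they are pairwise disjoint over all parts. Within one part, a row meets at most $2+|R|/(gr)$ patterns and a column meets at most $g+1\le2n$. Over all parts, a column meets at most $2n^2$ patterns.

Give each segment $\{i\}\times J_t$ two *witnesses*:

$$
u=\begin{cases}j_t&\text{in a near part},\\ \pi(i)&\text{in a far part},\end{cases}\qquad
w=\begin{cases}j_t&\text{in a narrow cluster},\\ j_{\max\{t-1,1\}}&\text{in a wide cluster}.\end{cases}
$$

They satisfy (9), and $y_j\le2y_w$ for all $j\in J_t$. Each pair $(i,w)$ is used by at most two segments.

**Step 5: certificates.** Let $H$ be a pattern in cluster $Q$. For $0\le k\le n$, put $a^H_{ik}=a_{ik}$ if $H$ meets row $i$ and $y_k\in\Omega(Q)$. Otherwise put $a^H_{ik}=0$. For a cell $(i,j)\in H$ whose segment has second witness $w$, put

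$$
b^H_{ij}=b_{iw}+\sum_{0\le k\le n:\ y_k>ny_j}a_{ik}.
$$

For a column $j$ that meets $H$, put

$$
K^H_j=\{k\in[n]:y_k<V/(n^4c_j)\}\ \cup\ \bigcup_uK_u,
$$

where $u$ ranges over the first witnesses of the segments of $H$ that meet column $j$. The other sets $K^H_j$ are empty.

To check that this is a certificate, take $(i,j)\in H$ and $k\notin K^H_j$. By (9), $d_{ik}\le a_{i0}+a_{ik}+b_{iw}$. Neither $y_k$ nor $y_0=1$ lies to the left of $\Omega_j$, the latter because $c_jy_j>V/n$. Hence each of $a_{i0}$ and $a_{ik}$ is either retained in $a^H$ or included in $b^H_{ij}$, as required.

It remains to add the costs over all patterns.

- By Steps 2–4, each term $a_{ik}y_k$ is retained at most $O(\log^3n)+n/(gr)$ times. Here we use that the parts containing row $i$ have disjoint column sets.
- The terms $b_{iw}$ cost at most $2g\,b_{iw}y_w$ per segment, and so at most $4gV$ in total.
- The other terms of $b^H$ cost at most $\sum_{i,k}a_{ik}\sum_{j:\,y_j<y_k/n}y_j\le V$, because the patterns are disjoint.
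- The first set in $K^H_j$ costs at most $V/n^3$ for each of at most $2n^3$ pairs $(H,j)$, giving $2V$.
- In near parts, $K_u$ is used in at most two patterns. In each it is used for at most $g$ columns, all of capacity at most $2c_u$. This costs at most $4gV$.
- In the far part of $u$, the set $K_u$ is used for at most $2n^2$ pairs $(H,j)$, all with $c_j\le c_u/n^2$. Summed over $u$, this costs at most $2V$.

The total is at most $(8g+n/(gr)+O(\log^3n))V$. ∎

### 2.2. Lower and upper bounds on the gap

**Theorem 1.** *Let $n\ge29$ and $N=\lfloor(n-1)/2\rfloor$. There is an instance with $n$ locations, $N$ customers, all capacities equal to $N$, and all $d_{ij}\in\{1,N^2\}$, such that for every $r\ge1$,*

$$
\operatorname{gap}(\mathcal R_r)\ge\frac18\sqrt{\frac{N}{5r\ln N}}.
$$

*Proof.* The locations are $N$ *depots* $1,\dots,N$, a *hub* $h$, and a *private location* $u_i$ for each customer $i$. If $n$ is even, there is one further location, which we never open. Put $d_{ih}=d_{iu_i}=N^2$, and let all other $d_{ij}$ equal 1.

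We may assume that $\lambda=5r\ln N\le N$, since otherwise the bound is trivial. Take $p$ and $G$ from Lemma 1, and regard $G$ as a set of customer–depot cells.

Consider the following distribution over open sets. All depots are always open. In addition, we open

1. only the hub, with probability $1/(2N)$;
2. only $u_i$, with probability $p/(\lambda N)$ for each $i$;
3. nothing else, with the remaining probability, which is at least $1/2$.

For each open set, fix a vector $q$ that selects a most attractive open location for every customer. Let $(y^*,q^*)$ be the expectation of $(y,q)$. Let $x^*$ equal $1/(2\lambda)$ on $G$ and zero elsewhere.

We first show that $(x^*,y^*,q^*)$ satisfies every valid inequality (2) of flow rank at most $r$. In this argument $j$ ranges over the depots. Choose flows for the three cases as follows, omitting any shipment whose coefficient in $W$ is negative.

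1. Each depot $j$ takes $N$ units from a customer maximizing $W_{ij}$. The value is $N\sum_j\max_iW^+_{ij}$.
2. Customer $i$ sends $N$ units to every depot. The value is $N\sum_jW^+_{ij}$.
3. Each customer $i$ sends one unit to a depot maximizing $W_{ij}$. The value is $\sum_i\max_jW^+_{ij}$.

All these flows are feasible, so their expectation $\bar x$ satisfies $(\bar x,y^*,q^*)\in\operatorname{conv}(\chi^L)$. Applying (3) to the depot columns of $W$ gives

$$
\langle W,x^*\rangle\le\frac p\lambda\sum_{i,j}W^+_{ij}+\frac12\sum_i\max_jW^+_{ij}+\frac12\sum_j\max_iW^+_{ij}\le\langle W,\bar x\rangle.
$$

Thus (2) holds at $(x^*,y^*,q^*)$, and $(x^*,y^*)\in\mathcal R_r$.

Now let $\deg(i)$ be the number of cells of $G$ in row $i$. The inequality

$$
x(G)\le N+N^2y_h+N\sum_i\deg(i)\,y_{u_i} \tag{10}
$$

is valid for $P$. If the hub is open, it follows from the total depot capacity $N^2$. If the hub is closed, customer $i$ sends at most one unit when $u_i$ is closed, and at most $N\deg(i)$ units along $G$ when $u_i$ is open.

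Suppose that $(x^*/\rho,y^*)\in P$. Then (10) gives $|G|/(2\lambda\rho)\le3N/2+p|G|/\lambda$. Consequently,

$$
\frac1\rho\le\frac{3N\lambda}{|G|}+2p\le\frac{6\lambda}{pN}+2p=8p.\qquad∎
$$

The instance can be realized by a common distance rule in the plane. Place the customers at distinct points $z_i$ of the unit circle, the hub at the origin, $u_i$ at $2z_i$, and the other locations far away. A location then attracts $N^2$ units from each customer within distance one, and one unit from every other customer.

The proof also uses the same distribution of open sets for every inequality. The bound therefore persists if the inequalities may contain additional variables that are functions of $y$, such as all products of location variables.

**Theorem 2.** *There is an absolute constant $C$ such that, for every instance with $n\ge2$ locations and every $1\le r\le n$,*

$$
\operatorname{gap}(\mathcal R_r)\le\operatorname{gap}(\mathcal B_r)\le C\big(\sqrt{n/r}+\log^3n\big)\log n.
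$$

*Proof.* Take $(x,y)\in\mathcal B_r$ and a set $G$ of cells. By Lemma 4(b), Lemma 5 applies with any $V>1024L\,\Phi(G)$. For each resulting pattern $H$, Lemma 4(a) and the definition of $\mathcal B_r$ bound $x(H)$ by the cost of its certificate. Since $x\ge0$ and the patterns cover $G$, letting $V$ decrease gives

$$
x(G)\le O\big((\sqrt{n/r}+\log^3n)L\big)\,\Phi(G).
$$

This holds for every $G$, so Lemma 2 completes the proof. ∎

**Corollary 1.** *(a) Over instances with $n$ locations, the worst-case gaps of $\mathcal R_1$ and $\mathcal B_1$ are both $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log n)$.*

*(b) For the instance of Theorem 1, every system of valid inequalities in $(x,y,q)$ with finite gap $\rho$ contains an inequality of flow rank at least $N/(320\rho^2\ln N)$. In particular, its polytope $P$ has a facet of flow rank $\Omega(n/\log n)$.*

*Proof.* Part (a) is the case $r=1$ of the two theorems. For (b), let $r\ge1$ be the largest flow rank in the system. The projection of the system contains $\mathcal R_r$, so Theorem 1 gives the bound. Since all data are positive, $P$ is full-dimensional, and its facets form such a system with $\rho=1$. ∎

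## 3. Conclusion

Inequalities that bound the total flow between a customer set and a location set have worst-case gap $n^{1/2+o(1)}$ once all location variables are allowed. Better cover conditions or stronger lifting of $y$ and $q$ cannot change this exponent. A constant gap in these variables requires flow rank $\Omega(n/\log n)$ in the worst case, within a logarithmic factor of the largest possible rank.

The lower bound does not cover high-rank families, such as analogues of the inequalities in [4] that use a separate customer set for each location. Nor does it cover formulations with additional flow variables. The upper bound concerns strength only and gives no separation algorithm. The exact logarithmic factors remain open.
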